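# The Communication Cost of Strategyproof Constrained Distributed Facility Location with Max-Variant Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with private locations on the real line are split into groups, and $q$ facilities must be opened at distinct elements of a multiset of $m$ candidate locations. Each agent pays her distance to the farthest facility. Every group sends one message, and the facilities are placed from the messages alone. With unlimited messages, the best distortion of a deterministic strategyproof mechanism is 3. We determine how long the messages of such a mechanism must be to approach this value. A mechanism has bandwidth $r$ if, for fixed groups and growing $m$, its messages have $r\log_2 m+O(1)$ bits, which is the length of $r$ weighted representatives.

Under the Average-of-Average cost, the optimal distortion at bandwidth $r$ is exactly $3+4/r$ for one facility, but $3+\Theta((2/3)^{r/2})$ for every fixed $q\ge2$. A second facility therefore reduces the necessary communication exponentially. Under the Max-of-Average cost it does not: the optimum is $3+\Theta(1/r)$ for every fixed $q$, and we find it exactly for $q=1$. Bandwidth 2 gives distortion 3 under the Max-of-Max and Average-of-Max costs. For one facility, $h$ levels of representatives and the nested average cost, the optimal distortion is exactly $4(1+1/r)^h-1$.

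**Keywords:** Mechanism design without money · Facility location · Strategyproof · Distributed · Distortion · Communication

## 1 Introduction

A planner who locates public facilities usually has to ask the residents where they live. Approximate mechanism design without money [3] measures the loss caused by the need to make honest answers optimal. Distributed social choice [4,5] adds a second source of loss: the residents report to their own groups, and the planner only hears a few representative locations from each group.

Xu, Liu and Fang [1] studied this process for two facilities with candidate locations and max-variant cost, where an agent pays for the farther facility. In their model each group names two representatives. Their quantile mechanisms always name two neighboring candidates, however, so the second name carries almost no information. The best known guarantees, 7 for the Average-of-Average cost and $2+\sqrt5$ for the two mixed objectives [1,2], are those of one facility and one representative. A planner who sees all reports can guarantee 3.

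This raises two questions. How much must a group say for the loss from decentralization to disappear? Does the answer depend on the number of facilities?

One might expect it not to. Under the max-variant cost, spreading the facilities apart helps no agent, so they appear to behave as a single object. We show that spreading them allows a strategyproof mechanism to work with exponentially shorter messages.

### 1.1 Our Results

We consider deterministic mechanisms on the line with a fixed number $q$ of facilities. A group may send an arbitrary message, and the planner may open any $q$ candidates. The *bandwidth* is the message length in units of $\log_2m$ bits, for fixed groups as $m$ grows. Table 1 summarizes the results.

**Table 1.** Optimal distortion of deterministic strategyproof mechanisms of bandwidth $r$. Here $\lambda_r>1$ solves $\lambda^{r+1}=\lambda+1$.

| Social objective | One facility | $q\ge2$ facilities |
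|---|---|---|
| Average-of-Average cost | $3+4/r$ | $3+\Theta((2/3)^{r/2})$ |
| Max-of-Max cost | $3$ | $3$ |
| Max-of-Average cost | $1+2\lambda_r$ | $3+\Theta(1/r)$ |
| Average-of-Max cost ($r\ge2$) | $3$ | $3$ |

The first row is the main result. For small $\varepsilon$, the least bandwidth that allows distortion $3+\varepsilon$ is $\lceil4/\varepsilon\rceil$ with one facility, and $2\log_{3/2}(1/\varepsilon)\pm O(1)$ with two or more.

The separation also holds with few candidates. For groups of $n$ agents and $q(2n+1)$ candidates, distortion exactly 3 costs $\Theta(n)$ bits per group when $q=1$, and $\Theta(\log^2n)$ bits when $q\ge2$.

We also treat hierarchies with $h$ levels of representatives under the nested average cost. For one facility and bandwidths $r_1,\dots,r_h$, the optimal distortion is exactly $4\prod_\ell(1+1/r_\ell)-1$. Distortion $3+\varepsilon$ thus needs a common bandwidth of $\Theta(h/\varepsilon)$, whereas $O(h\log(1/\varepsilon))$ suffices for $q\ge2$.

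Our lower bounds assume no anonymity and no particular form of message. Our upper bounds use more freedom than the two-representative rule of [1] permits. They show what relaxing that rule gains, and are not bounds within it.

### 1.2 Related work

**Constrained facility location.** Feldman, Fiat and Golomb [11] proved that 3 is the optimal deterministic strategyproof ratio for the social cost of one facility with candidates on a line. Zhao et al. [12] studied the max-variant cost with candidates. Gruszecki and Anshelevich [13] analyzed the rule that opens the candidates closest to the median agent. Describing single-facility rules by winning coalitions goes back to Moulin [14] and Barberà, Gul and Stacchetti [15]. Lemma 3 below identifies a weaker property that survives with several facilities.

**Distributed facility location.** For one facility, one representative and equal group sizes, Filos-Ratsikas and Voudouris [5] obtained tight social cost bounds of 7 with strategyproofness and 3 without it. The continuous problem was settled in [6]. The four objectives are due to Anshelevich, Filos-Ratsikas and Voudouris [7], and $2+\sqrt5$ is tight for ordinal mechanisms on the line under the two mixed ones [7,8]. The constants 7 and $2+\sqrt5$ are the values of our formulas at $r=1$.

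The extended version [2] of [1] narrows the two-facility bounds to $[3,7]$ for Average-of-Average and $[(3+\sqrt{17})/2,\,2+\sqrt5]$ for Max-of-Average. Deligkas, Kanellopoulos and Voudouris [9] require facilities at agents' locations and open two of them at two quantiles of the representatives. This is the closest precedent for our Bracket mechanism. Babaioff, Feldman and Tennenholtz [10] showed that the loss from strategic mediators grows exponentially with depth. None of these papers varies the message length.

**Communication.** Anastasiadis and Deligkas [16] counted the bits sent by individual agents in a different heterogeneous model. We borrow two devices from data summarization, where incentives play no role: repeated merging of evenly spaced order statistics [17], and geometrically spaced quantiles [18].

## 2 Preliminaries

A set $N$ of agents is partitioned into groups $N_1,\dots,N_k$ of sizes $n_1,\dots,n_k$. Agent $i$ has a private location $x_i\in\mathbb R$. The candidates form a multiset $A=\{a_1\le\dots\le a_m\}$. An outcome $\mathbf w=(w_1,\dots,w_q)$ uses $q$ distinct elements of $A$. Its cost at a point $x$ is
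$$c(x,\mathbf w)=\max_f|x-w_f|=\max\{x-\min\mathbf w,\ \max\mathbf w-x\}.$$
We write $c_i(\mathbf w)=c(x_i,\mathbf w)$.

**Distributed Mechanism.** The candidates and the partition are public, and both steps below may depend on them.

- Step 1. Each group computes a message from the reports of its own agents.
- Step 2. The planner computes an outcome from the messages.

A mechanism has *bandwidth* $r$, a positive integer, if for every fixed partition each group has $O(m^r)$ possible messages, uniformly over $A$.

**Remark 1.** Naming $r$ representatives takes bandwidth $r$, even with head counts or agent identities attached. Our lower bounds for bandwidth $r$ only use that there are $o(m^{r+1})$ messages.

**Social Objectives.** For a vector $\mathbf y\ge0$ of individual costs, let
$$\mathrm{AoA}(\mathbf y)=\frac1k\sum_d\frac1{n_d}\sum_{i\in N_d}y_i,\qquad \mathrm{MoM}(\mathbf y)=\max_iy_i,$$
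$$\mathrm{MoA}(\mathbf y)=\max_d\frac1{n_d}\sum_{i\in N_d}y_i,\qquad \mathrm{AoM}(\mathbf y)=\frac1k\sum_d\max_{i\in N_d}y_i.$$
We denote the objective under discussion by $\Phi$. It is monotone, subadditive and positively homogeneous. For $S\subseteq N$, let $\Phi(S)$ be its value on the indicator vector $\mathbf 1_S$, and let $\bar S=N\setminus S$.

**Strategyproofness and Distortion.** A mechanism is *strategyproof* if no agent can lower her cost by changing her own report, whatever the others report. Its *distortion* is the least $\rho$ such that its objective value is at most $\rho$ times the optimum on every instance. Let $\mathrm{dist}_q(r)$ be the infimum of the distortion over deterministic strategyproof mechanisms of bandwidth $r$.

### 2.1 Windows and coalition mechanisms

For $1\le j\le m'=m-q+1$, the *window* $W_j$ is the outcome $(a_j,\dots,a_{j+q-1})$. Put $\tau_j=(a_j+a_{j+q})/2$ for $j<m'$, and $\tau_{m'}=\infty$. The *peak* $p_i$ is the least $j$ with $x_i\le\tau_j$. For every integer $j$, define
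$$S_j=\{i:p_i\le j\},\qquad T_j=\{i:p_i\ge j\}.$$

**Lemma 1.** *(a) For every outcome, some window is at least as good for all agents. The cost $c_i(W_j)$ is non-increasing in $j$ up to $p_i$ and non-decreasing afterwards.*

*For $j<o$ and $\Delta=a_o-a_j$, the following also hold.*

*(b) $c_i(W_j)\le c_i(W_o)+\Delta$ for all $i$, and $c_i(W_j)\le c_i(W_o)$ for $i\in S_j$.*

*(c) $c_i(W_o)\ge\Delta/2$ for $i\in S_j$, and $c_i(W_o)\ge\Delta$ for $i\in S_{j-q}$.*

*For $j>o$, parts (b) and (c) hold with $\Delta=a_{j+q-1}-a_{o+q-1}$ and the sets $T_j$, $T_{j+q}$.*

*Proof.* An outcome whose lowest index is $j$ spans $W_j$, so $W_j$ is no worse. If $x_i\le\tau_j$, then $c_i(W_j)\le a_{j+q}-x_i\le c_i(W_{j+1})$. Symmetrically, $c_i(W_{j+1})\le c_i(W_j)$ if $x_i\ge\tau_j$. This proves (a) and the second part of (b). The first part of (b) follows from the formula for $c$.

If $i\in S_j$, then $x_i\le(a_j+a_{o+q-1})/2$. If $i\in S_{j-q}$, then $x_i\le a_j$. Both claims of (c) now follow from $c_i(W_o)\ge a_{o+q-1}-x_i$. The case $j>o$ is symmetric. ∎

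Call a family $\mathcal F$ of subsets of $N$ *$\lambda$-balanced* if
$$\Phi(\bar S)\le\lambda\Phi(S)\ \text{ for }S\in\mathcal F,\qquad \Phi(S)\le\lambda\Phi(\bar S)\ \text{ for }S\notin\mathcal F.$$
Such a family contains $N$ but not $\emptyset$. Its *coalition mechanism* outputs $W_j$ for the least $j$ with $S_j\in\mathcal F$.

**Lemma 2.** *If $\mathcal F$ is $\lambda$-balanced and closed under supersets, its coalition mechanism is strategyproof and has distortion at most $1+2\lambda$.*

*Proof.* Let $W_j$ be the output. An agent with $p_i>j$ can only enlarge $S_j$, so she cannot increase the output index. An agent with $p_i<j$ can only shrink $S_{j-1}$, so she cannot decrease it. Lemma 1(a) gives strategyproofness.

Let $W_o$ be optimal. If $j<o$, then by Lemma 1 the output exceeds the optimum by at most $\Delta\Phi(\bar S_j)\le\lambda\Delta\Phi(S_j)$, while the optimum is at least $\Delta\Phi(S_j)/2$. If $j>o$, apply the same argument to $T_j$, whose complement $S_{j-1}$ is not in $\mathcal F$. ∎

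### 2.2 Consequences of strategyproofness

Our lower bounds use candidate sets in which each distinct location, called a *site*, appears exactly $q$ times. Throughout this subsection, fix a strategyproof mechanism with distortion at most $1+2\lambda<\infty$.

A *gap* is a pair of consecutive sites $u<v$, with midpoint $\pi$. A profile with no agent at $\pi$ has *split* $(S,T)$, where $S$ is the set of agents left of $\pi$ and $T=\bar S$. The profile *goes right* if all facilities are at or beyond $v$. It *goes left* if all are at or before $u$. For $q\ge2$ it may do neither.

**Lemma 3.** *Whether a profile goes right depends only on its split and the locations of the agents in $S$. Whether it goes left depends only on its split and the locations of the agents in $T$.*

*Proof.* Applying strategyproofness to one agent at a time gives the following fact.

$(*)$ If some agents change their reports to a common point $y$, the cost of the outcome at $y$ does not increase.

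Fix the locations of $S$ and assume $T\ne\emptyset$. The first assertion follows from the next two claims, and the second is symmetric.

*Claim 1. If some report of $T$ puts all facilities at $v$, then every report of $T$ to the right of $\pi$ goes right.*

Let $\pi<y_1<\dots<y_t$ be the distinct target locations. Move all of $T$ to $y_1$. By $(*)$, the cost at $y_1$ is at most $|y_1-v|<y_1-u$. Next move all agents whose target exceeds $y_1$ to $y_2$, and continue in this way. If the cost at $y_\ell$ is below $y_\ell-u$, then the cost at $y_{\ell+1}$ is below $y_{\ell+1}-u$, and by $(*)$ it remains so after the move. At the end the cost at $y_t$ is below $y_t-u$, so every facility is to the right of $u$. This proves the claim.

When all agents are at one site, finite distortion forces all facilities to that site. The mirror image of Claim 1 therefore gives, at every gap:

$(**)$ If all agents are left of the midpoint, the profile goes left.

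*Claim 2. If some report of $T$ goes right, then some report of $T$ puts all facilities at $v$.*

Among the reports that go right, choose one whose rightmost facility $v''$ is smallest. Suppose $v''>v$, and let $v'\ge v$ be the site before $v''$. Choose $y$ with $(u+v'')/2<y<(v'+v'')/2$. The current cost at $y$ is below $y-u$. Move all of $T$ to $y$. By $(*)$, the new profile still goes right. By $(**)$ at the gap $(v',v'')$, its facilities are at or before $v'$. This contradicts the choice of $v''$. ∎

**Lemma 4.** *Fix a gap and a split $(S,T)$.*

*(a) If some profile with this split goes right, then none goes left.*

*(b) If none goes left, then $\Phi(S)\le\lambda\Phi(T)$. If none goes right, then $\Phi(T)\le\lambda\Phi(S)$.*

*Consequently, every strategyproof mechanism has distortion at least 3.*

*Proof.* If $\mathbf x$ goes right and $\mathbf x'$ goes left, then by Lemma 3 the profile $(\mathbf x_S,\mathbf x'_T)$ does both. This proves (a).

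For (b), suppose none goes left. Then $T\neq\emptyset$ by $(**)$, and we may assume $S\ne\emptyset$. Measure distances so that $v-u=1$. Put $T$ at $\pi+\theta$ for small $\theta>0$, and each $i\in S$ at $u-y_i$ with $y_i\ge0$. Set $y_i=1/2$ on $T$. Some facility is at or beyond $v$. Comparing with all facilities at $u$ and letting $\theta\to0$ gives
$$\Phi(\mathbf y+\mathbf 1_S)\le(1+2\lambda)\Phi(\mathbf y).$$
It suffices to choose $\mathbf y$ on $S$ so that $\Phi(\mathbf y)=\Phi(T)/2$ and $\Phi(\mathbf y+\mathbf 1_S)\ge\Phi(T)/2+\Phi(S)$.

- For AoA, or any weighted average, take $y_i=0$.
- For MoM and AoM, take $y_i=1/2$ in groups that meet $T$, and $0$ elsewhere.
- For MoA, pick a group with the largest fraction of agents in $S$. Give these agents the common value that makes the group's average of $\mathbf y$ equal to $\Phi(T)/2$, and take $0$ elsewhere.

The other half of (b) is symmetric. Finally, for one group of two agents split into singletons, (a) and (b) give $\lambda\ge1$. ∎

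Given a family $\mathcal F$ and a group $d$, call $U,U'\subseteq N_d$ *equivalent* if
$$U\cup V\in\mathcal F\iff U'\cup V\in\mathcal F\qquad\text{for all }V\subseteq N\setminus N_d.$$

**Lemma 5.** *Let $q=1$, let the mechanism have bandwidth $r$, and fix the partition. There is a $\lambda$-balanced family $\mathcal F$ such that, along every increasing chain of subsets of any group, the equivalence class changes at most $r$ times.*

*Proof.* Take $A=\{1,\dots,m\}$. With one facility, a profile with a split goes either left or right, so by Lemma 4(a) the split decides which. Let $\mathcal F_j$ consist of the sets $S$ that go left at the gap $(j,j+1)$. It is $\lambda$-balanced by Lemma 4(b). The number of possible families does not depend on $m$, so one family $\mathcal F$ occurs at a set $J$ of $\Omega(m)$ gaps.

Suppose that $U_0\subset\dots\subset U_{r+1}\subseteq N_d$ has inequivalent consecutive members. For any $j_1<\dots<j_{r+1}$ in $J\setminus\{\min J\}$, place $U_0$ at site 1, each $U_\ell\setminus U_{\ell-1}$ at site $j_\ell$, and the rest of the group at site $m$.

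For every $j\in J$, the group's message determines the class of its set of agents at or before site $j$. Indeed, we can test any $V$ by placing $V$ at site 1 and the other outside agents at site $m$. As $j$ runs through $J$, this class changes exactly at $j_1,\dots,j_{r+1}$. The group therefore needs $\binom{|J|-1}{r+1}=\Omega(m^{r+1})$ messages, which is impossible for large $m$. ∎

## 3 Average-of-Average cost

We first show that evenly spaced quantiles are optimal for one facility. We then give a mechanism for $q\ge2$ whose excess distortion decays exponentially, and prove that its rate is optimal.

### 3.1 One facility

**$r$-Delegate Mechanism**

- Step 1. For $\ell=1,\dots,r$, group $d$ sends the peak of its $\lceil \ell n_d/(r+1)\rceil$-th leftmost agent.
- Step 2. Output $W_j$, where $j$ is the lower median of the $kr$ indices received.

**Theorem 1.** *For the Average-of-Average cost and every $q$, the $r$-Delegate mechanism is strategyproof and has distortion at most $3+4/r$. Moreover, $\mathrm{dist}_1(r)=3+4/r$.*

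*Proof.* For $z\in[0,1]$, let $Q_r(z)$ be the fraction of the numbers $\ell\in\{1,\dots,r\}$ with $z\ge\ell/(r+1)$. Then
$$z\ge\tfrac r{r+1}Q_r(z),\qquad 1-z\ge\tfrac r{r+1}\bigl(1-Q_r(z)\bigr).\tag{1}$$
The mechanism is the coalition mechanism of the sets $S$ for which the mean of $Q_r(|S\cap N_d|/n_d)$ over the groups is at least $1/2$. By (1), these sets have $\Phi(S)\ge\frac r{2(r+1)}$, and all other sets have $\Phi(\bar S)\ge\frac r{2(r+1)}$. The family is thus $(1+2/r)$-balanced, and Lemma 2 applies. The lower bound is the case $h=1$ of Theorem 7. ∎

### 3.2 Two or more facilities

For $q\ge2$, Lemma 3 allows the leftmost facility to depend on the exact locations of the agents to its left. These agents pay for the rightmost facility, so they gain nothing by influencing the leftmost one.

We use this freedom to count nearby agents exactly and distant agents only up to a factor $3/2$. The rough count is affordable because Lemma 1(c) gives twice as large a lower bound on a distant agent's cost in the optimum.

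Let $s_d(j)$ and $t_d(j)$ be the fractions of group $d$ in $S_j$ and $T_j$. Let $G\subseteq[0,1]$ be a finite grid containing 1, and let $\mathrm{up}(z)$ be the least element of $G$ that is at least $z$.

**$G$-Bracket Mechanism**

- Step 1. Group $d$ sends the following two functions of $j\in\{1,\dots,m'\}$:
$$\hat s_d(j)=\max\{s_d(j),\mathrm{up}(s_d(j-q))\},\qquad \hat t_d(j)=\max\{t_d(j),\mathrm{up}(t_d(j+q))\}.$$
- Step 2. Let $\hat s,\hat t$ be their means over the groups. Let $L$ be the least $j$ with $\hat s(j)\ge1/2$, and $R$ the greatest $j$ with $\hat t(j)\ge1/2$. Output $(a_L,\dots,a_{L+q-2},a_{R+q-1})$.

Write $s(j)=\Phi(S_j)$ and $t(j)=\Phi(T_j)$. The least $\mu$ with $s(\mu)\ge1/2$ also has $t(\mu)>1/2$. Since $\hat s\ge s$ and $\hat t\ge t$, we get $L\le\mu\le R$. Hence the output $\mathbf w$ is feasible, and
$$c_i(\mathbf w)=\max\{c_i(W_L),c_i(W_R)\}.\tag{2}$$

**Lemma 6.** *If $|G|=b+1$, then group $d$ has at most $(m(n_d+1)^q)^{2b}$ possible messages. In particular, the bandwidth is $2b$.*

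*Proof.* For each $g\in G\setminus\{1\}$, send the least index $j_g$ with $s_d(j_g)>g$, together with $s_d(j_g),\dots,s_d(j_g+q-1)$. The indices determine $\mathrm{up}(s_d(j-q))$ for all $j$. If $\hat s_d(j)$ exceeds $g=\mathrm{up}(s_d(j-q))$, then $s_d(j-q)\le g<s_d(j)$. In that case $j_g\le j<j_g+q$, so $s_d(j)$ was sent. The function $\hat t_d$ is encoded symmetrically. ∎

Take $G_b=\{1,\frac23,\dots,(\frac23)^b\}$ and $\eta=(\frac23)^b$. Since $\mathrm{up}(z)\le\max\{\eta,3z/2\}$, the estimates have two properties.

- **(B1)** $s(j)\le\hat s(j)\le s(j)+\frac12s(j-q)+\eta$, and $t(j)\le\hat t(j)\le t(j)+\frac12t(j+q)+\eta$.
- **(B2)** An agent with $p_i>j$ cannot decrease $\hat s(j)$, and an agent with $p_i<j$ cannot decrease $\hat t(j)$.

Property (B2) holds because an agent with $p_i>j$ belongs to no set $S_{j'}$ with $j'\le j$, so a misreport can only enlarge these sets.

**Theorem 2.** *Let $q\ge2$, and suppose that (B1) and (B2) hold with $0\le\eta<1/2$. Then the Bracket mechanism is strategyproof, and its distortion for the Average-of-Average cost is at most $3+8\eta/(1-2\eta)$.*

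*Proof.* Let a misreport by agent $i$ change $(L,R)$ to $(L',R')$. By (B2), $L<p_i$ implies $L'\le L$, and hence $c_i(W_{L'})\ge c_i(W_L)$. Likewise, $R>p_i$ implies $c_i(W_{R'})\ge c_i(W_R)$.

If $L<p_i<R$, neither term of (2) decreases. If $L<p_i$ and $R\le p_i$, her truthful cost is $c_i(W_L)$, and this term does not decrease. The case $L\ge p_i$, $R>p_i$ is symmetric. In the remaining case $L=R=p_i$, and she has her best outcome. So the mechanism is strategyproof.

Let $W_o$ be optimal. Write $\Phi(\mathbf y)=\sum_i\omega_iy_i$ and $\lambda=1+4\eta/(1-2\eta)$. If $L\ge o$, then $c_i(W_L)\le\max\{c_i(W_o),c_i(W_R)\}$ by Lemma 1(a), and symmetrically if $R\le o$. If both hold, then $L=R=o$. Thus (2) gives
$$c_i(\mathbf w)\le c_i(W_o)+\mathbf 1_{L<o}\,(c_i(W_L)-c_i(W_o))^++\mathbf 1_{R>o}\,(c_i(W_R)-c_i(W_o))^+.\tag{3}$$

Suppose $L<o$. Put $\Delta=a_o-a_L$, $\sigma=s(L)$ and $\sigma'=s(L-q)$. By (B1), $\sigma+\sigma'/2\ge1/2-\eta$. Therefore
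$$1-\sigma\le\sigma+\sigma'+2\eta\le\lambda(\sigma+\sigma').$$
Parts (b) and (c) of Lemma 1 now yield
$$\sum_i\omega_i(c_i(W_L)-c_i(W_o))^+\le(1-\sigma)\Delta\le\lambda(\sigma+\sigma')\Delta\le2\lambda\sum_{i\in S_L}\omega_ic_i(W_o).$$
If $R>o$, the same bound holds for $W_R$ with $T_R$ in place of $S_L$. When both terms occur in (3), the sets $S_L$ and $T_R$ are disjoint. Summing (3) with weights $\omega_i$ gives distortion at most $1+2\lambda$. ∎

The next lemma gives the matching lower bound. It also covers two cases needed later. Its proof is in the appendix.

**Lemma 7.** *Let $n\ge21$ and $H\ge1$. There is a multiset of $q(2H+1)$ candidates with the following property. For two groups of $n$ agents, every strategyproof mechanism with distortion at most $3+1/n$ needs at least $\binom{H+b-1}{b}^2$ messages for the first group, where*

1. *$b=\lfloor\log_{3/2}(n/14)\rfloor$ for the Average-of-Average cost and any $q$;*
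2. *$b=\lfloor n/6\rfloor$ for the Average-of-Average cost and $q=1$;*
3. *$b=\lfloor n/12\rfloor$ for the Max-of-Average cost and any $q$.*

**Theorem 3.** *For the Average-of-Average cost, every $q\ge2$ and every $r\ge1$,*
$$3+\tfrac1{23}\left(\tfrac23\right)^{\lfloor r/2\rfloor}\le\mathrm{dist}_q(r)\le3+20\left(\tfrac23\right)^{\lfloor r/2\rfloor}.$$

*Proof.* For $r\le5$, the upper bound follows from Theorem 1. For $r\ge6$, use the grid $G_{\lfloor r/2\rfloor}$. Then $\eta\le8/27$, so $8/(1-2\eta)<20$.

For the lower bound, take $b=\lfloor r/2\rfloor+1$ and $n=\lceil14(3/2)^b\rceil\le23(3/2)^{\lfloor r/2\rfloor}$. Letting $H$ grow in Lemma 7 shows that distortion $3+1/n$ needs $\Omega(m^{2b})$ messages, and $2b\ge r+1$. ∎

**Corollary 1.** *Consider the Average-of-Average cost with groups of at most $n$ agents and at most $q(2n+1)$ candidates. The worst-case message length needed for strategyproof distortion 3 is $\Theta(n)$ bits if $q=1$, and $\Theta(\log^2n)$ bits for every fixed $q\ge2$.*

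*Proof.* The lower bounds follow from Lemma 7 with $H=n$, since $\binom{n+b-1}b\ge(n/b)^b$.

For $q=1$, send the number of agents with each peak, which takes at most $n+m$ bits. Then apply Lemma 2 to the family $\{S:\Phi(S)\ge1/2\}$.

For $q\ge2$, use the grid $G_b\cup\{0\}$ with $b=\lceil\log_{3/2}n\rceil$. Every fraction $z$ that occurs is $0$ or at least $1/n$, so $\mathrm{up}(z)\le3z/2$. Thus (B1) holds with $\eta=0$. Apply Theorem 2 and Lemma 6. ∎

## 4 Max-of-Max and Average-of-Max costs

For these objectives, the extreme agents of each group carry all the information needed.

**Theorem 4.** *For every $q$, we have $\mathrm{dist}_q(r)=3$ for the Max-of-Max cost when $r\ge1$, and for the Average-of-Max cost when $r\ge2$.*

*Proof.* For MoM, the family of nonempty sets is 1-balanced, and its coalition mechanism needs only the least peak of each group. For AoM, the family $\{S:\Phi(S)\ge\Phi(\bar S)\}$ is 1-balanced. The least and greatest peaks of the groups determine $\Phi(S_j)$ and $\Phi(\bar S_j)$ for all $j$. Both families are closed under supersets, so Lemmas 2 and 4 give the result. ∎

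## 5 Max-of-Average cost

Here additional facilities change the excess distortion by at most a constant factor. Let $\lambda_r>1$ solve $\lambda^{r+1}=\lambda+1$, so that $\lambda_r=1+(\ln2+o(1))/r$.

For a set $S$ and $1\le\ell\le r$, *test $\ell$* asks whether $\Phi(S)>\lambda_r^{-\ell}$ when $\ell$ is odd, and whether $\Phi(\bar S)>\lambda_r^{-\ell}$ when $\ell$ is even. Test $r+1$ always passes.

**$r$-Alternating Mechanism**

- Step 1. For odd $\ell\le r$, group $d$ sends the least $j$ with $s_d(j)>\lambda_r^{-\ell}$. For even $\ell\le r$, it sends the least $j$ with $1-s_d(j)\le\lambda_r^{-\ell}$.
- Step 2. Output $W_j$ for the least $j$ such that the first test passed by $S_j$ is odd.

**Theorem 5.** *For the Max-of-Average cost and every $q$, the $r$-Alternating mechanism is strategyproof, has bandwidth $r$, and has distortion at most $1+2\lambda_r$.*

*Proof.* The messages determine the result of every test on every $S_j$. Let $\mathcal F$ consist of the sets whose first passed test is odd. Enlarging a set preserves passed odd tests and failed even tests, so $\mathcal F$ is closed under supersets.

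Let $\ell$ be the first test passed by $S$. Put $X=S$ if $\ell$ is odd, and $X=\bar S$ otherwise. Then $\Phi(\bar X)\le\lambda_r^{1-\ell}$, because either $\ell=1$ or the previous test failed. Also $\Phi(X)\ge\lambda_r^{-\ell}$. For $\ell\le r$ this follows from the test, and for $\ell=r+1$ it follows from
$$\Phi(X)\ge1-\Phi(\bar X)\ge1-\lambda_r^{-r}=\lambda_r^{-r-1}.$$
Hence $\mathcal F$ is $\lambda_r$-balanced, and Lemma 2 applies. ∎

The bound is $2+\sqrt5$ for $r=1$ and about $3.65$ for $r=2$.

**Theorem 6.** *For the Max-of-Average cost, $\mathrm{dist}_1(r)=1+2\lambda_r$. For every $q$, we have $\mathrm{dist}_q(r)\ge3+\frac1{12(r+1)}$.*

*Proof.* The second statement follows from Lemma 7 with $n=12(r+1)$ and growing $H$.

For the first, consider a mechanism of bandwidth $r$ and distortion $1+2\lambda$, where $\lambda\ge1$. Take more than $2^n$ groups of $n\ge r$ agents, and let $\mathcal F$ be given by Lemma 5. Order the agents of each group. Its prefix sizes $0,\dots,n$ can be divided into $r+1$ nonempty intervals, numbered $0,\dots,r$, each consisting of equivalent prefixes. Some two groups have the same division. Let its interval $i$ start at $\kappa_in$, so that $\kappa_0=0$, and put $\kappa_{r+1}=1$.

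Fix $0\le i\le j\le r$ and $z\in[0,1]$. Form a set from a prefix in interval $i$ of the first of these groups, a prefix in interval $j$ of the second, and prefixes of size $\lfloor zn\rfloor$ in all other groups. Its membership in $\mathcal F$ does not depend on the choices within the two intervals. If it belongs to $\mathcal F$, apply balance to the smallest choices, and otherwise to the largest. Let $n\to\infty$ along a subsequence on which all $\kappa_i$ converge. For all $i\le j$ and $z$, the limits satisfy
$$1-\kappa_i\le\lambda\max\{\kappa_j,z\}\quad\text{or}\quad\kappa_{j+1}\le\lambda\max\{1-\kappa_{i+1},1-z\}.\tag{4}$$

Start at $(i,j)=(0,r)$, and track $\alpha=1-\kappa_i$ and $\beta=\kappa_{j+1}$. Both are initially 1. While $i<j$, apply (4) with $z=\kappa_j$. If $\kappa_j\ge\alpha/\lambda$, decrease $j$ by one. Otherwise $1-\kappa_{i+1}\ge\beta/\lambda$, and we increase $i$ by one.

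Each step keeps one of $\alpha,\beta$ and makes the other at least $1/\lambda$ times the kept value. After $r$ steps we have $i=j$, both values are at least $\lambda^{-r}$, and one is at least $\lambda^{1-r}$. Now (4) with $z=\alpha/(\alpha+\beta)$ gives
$$\alpha\le\lambda(1-\alpha),\quad\text{or}\quad\beta\le\lambda(1-\beta),\quad\text{or}\quad\alpha+\beta\le\lambda.$$
Each alternative implies $\lambda^{-r}(1+\lambda)\le\lambda$. Hence $\lambda\ge\lambda_r$, which matches Theorem 5. ∎

## 6 Several levels of representatives

A *hierarchy* is a rooted tree with the agents as leaves on level 0, groups on levels $1,\dots,h$, and the planner on level $h+1$. Each group computes its message from the reports or messages of its children. Level $\ell$ has bandwidth $r_\ell$ if, for each fixed tree, its groups have $O(m^{r_\ell})$ possible messages.

Let $N_d$ be the set of agents below node $d$. The *nested average cost* $\Phi_d$ is the agent's cost at a leaf, and the mean of the children's values at any other node. The objective $\Phi$ is its value at the root. Distortion is the worst case over all trees with $h$ levels of groups. For $h=1$ this is the setting of Section 3.

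Lemmas 1–4 apply because $\Phi$ is a weighted average. Lemma 5 holds simultaneously for all groups, with $r=r_\ell$ on level $\ell$. Its proof only uses that the agents of $N_d$ affect the outcome through the message of $d$.

**Theorem 7.** *For the nested average cost and every $q$, there is a strategyproof mechanism with bandwidths $r_1,\dots,r_h$ and distortion at most*
$$4\prod_{\ell=1}^h\Bigl(1+\frac1{r_\ell}\Bigr)-1.$$
*For $q=1$, no deterministic strategyproof mechanism with these bandwidths has smaller distortion.*

*Proof of the upper bound.* Let $P=\prod_\ell r_\ell/(r_\ell+1)$. Given $S$, assign each agent her indicator value. Assign each group on level $\ell$ the value $Q_{r_\ell}(z)$, where $z$ is the mean value of its children. Put $S\in\mathcal F$ if the root's children have mean value at least $1/2$. This family is closed under supersets.

Applying (1) level by level gives $\Phi(S)\ge P/2$ for $S\in\mathcal F$, and $\Phi(\bar S)\ge P/2$ otherwise. So $\mathcal F$ is $(2/P-1)$-balanced, and Lemma 2 gives distortion $4/P-1$. A group's value on $S_j$ is non-decreasing in $j$ and is a multiple of $1/r_\ell$. It is therefore described by $r_\ell$ indices, which the group sends to its parent. ∎

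The lower bound is proved in the appendix.

**Theorem 8.** *For the nested average cost, $q\ge2$ and $b\ge3$, there is a strategyproof mechanism with bandwidth $2bh$ on every level and distortion at most $3+8\eta/(1-2\eta)$, where $\eta=(2/3)^{b-1}$.*

*Proof.* Let $\gamma=(3/2)^{1/h}$ and $G=\{1,\gamma^{-1},\dots,\gamma^{-bh}\}$, whose least element is $\eta_0=(2/3)^b$. Put $s_d(j)=\Phi_d(S_j)$, and let $\hat s_d=s_d$ at the leaves. For a group $d$, let $y(j)$ be the mean of its children's estimates, with $y(j)=0$ for $j\le0$. The group sends
$$\hat s_d(j)=\max\{y(j),\mathrm{up}(y(j-q))\}$$
and the symmetric function $\hat t_d$. The values of $y$ lie in a finite set independent of $m$, so the encoding of Lemma 6 has bandwidth $2bh$.

We claim that on level $\ell$,
$$s_d(j)\le\hat s_d(j)\le s_d(j)+(\gamma^\ell-1)s_d(j-q)+\gamma^\ell\eta_0.$$
By induction, $y(j)$ satisfies these bounds with $\ell-1$. In particular, $y(j-q)\le\gamma^{\ell-1}(s_d(j-q)+\eta_0)$. Hence $\mathrm{up}(y(j-q))\le\gamma^\ell(s_d(j-q)+\eta_0)$, which proves the claim.

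At the root this gives (B1) with $\eta=\frac32\eta_0$. Property (B2) holds because $\hat s(j)$ is a monotone function of $S_1,\dots,S_j$, and symmetrically for $\hat t$. The planner runs Step 2 of the Bracket mechanism, and the proof of Theorem 2 applies unchanged. ∎

## 7 Conclusions and Future Work

We measured how quickly deterministic strategyproof distributed mechanisms on the line approach the centralized distortion of 3 as their messages grow. With several facilities, the four objectives fall into three regimes, in which distortion $3+\varepsilon$ needs bandwidth $O(1)$, $\Theta(\log(1/\varepsilon))$ or $\Theta(1/\varepsilon)$. With one facility the logarithmic regime disappears.

Three questions remain. First, we do not know whether the linear dependence on $h$ in Theorem 8 is necessary. Second, the Bracket mechanism relies on agents being indifferent to one of its two ends, and it is unclear whether the exponential saving survives group strategyproofness. Third, further rounds of communication between the planner and the groups may change all of these trade-offs.

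## Appendix

### Proof of Lemma 7

Let $\delta=1/n$ and $\lambda=1+\delta/2$. The sites are $\pm(1-\delta^j)$ for $j=0,\dots,H$, each with $q$ copies.

Define integers $0=e_0<\dots<e_b$ as follows. In case 1, let $e_{\ell+1}=\lceil3e_\ell/2\rceil+3$, so that $e_\ell+7\le7(3/2)^\ell$. In cases 2 and 3, let $e_\ell=3\ell$. In every case $e_b\le n/2$, and in case 3 we have $e_b\le n/4$.

In group 1, place $b$ blocks of sizes $e_\ell-e_{\ell-1}$ at negative sites, in weakly increasing order. Place $b$ more blocks of these sizes at positive sites, in weakly decreasing order. Put the remaining agents at 0. This gives $\binom{H+b-1}b^2$ profiles.

Suppose two of them produce the same message. By symmetry, assume that they differ on the negative side. Then there is a gap $u<v\le0$ at which their left fractions $f<f'$ are distinct values among the $e_\ell/n$. Thus $f'\ge f+3\delta$, and in case 1 we have $f'\ge3f/2+3\delta$. Measure distances so that $v-u=1$. Every site at or before $u$ is then within $1/(1-\delta)$ of $v$.

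Place a fraction $g=1-f'+\delta$ of group 2 at $\pi-\theta$, for small $\theta>0$, and the rest at $v$. Let $\mathbf x$ and $\mathbf x'$ be the resulting full profiles, with splits $(S,T)$ and $(S',T')$. They have the same outcome, and the following values.

| | $\Phi(S')$ | $\Phi(T')$ | $\Phi(S)$ | $\Phi(T)$ |
|---|---|---|---|---|
| AoA | $(1+\delta)/2$ | $(1-\delta)/2$ | $\le1/2-\delta$ | $\ge1/2+\delta$ |
| MoA | $g$ | $g-\delta$ | $g$ | $1-f\ge g+2\delta$ |

In both rows, $\Phi(S')>\lambda\Phi(T')$ and $\Phi(T)>\lambda\Phi(S)$. By Lemma 4, $\mathbf x'$ does not go right, so neither does $\mathbf x$. By the same lemma, no profile with split $(S,T)$ goes left. For $q=1$ this is a contradiction, which settles case 2.

In the other cases, start from $\mathbf x$ and move the agents of $T$ to any points at or beyond $v$. By Lemma 3, the new profile still goes neither right nor left. So it has a facility at or before $u$ and one at or beyond $v$. Compared with opening all facilities at $v$, every agent in $S$ pays at least as much, and every agent in $T$ pays at least 1 more.

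*Case 1.* Put all of $T$ at $v$. We have $f/(1-\delta)\le f+\delta$ and $g\le1-3f/2-2\delta$. The distortion is therefore at least
$$1+\frac{2-f-g}{f/(1-\delta)+g(1/2+\theta)}\ge1+\frac{1+f/2+2\delta}{1/2+f/4+\theta}.$$
This exceeds $3+\delta$ for small $\theta$, a contradiction.

*Case 3.* When all facilities are at $v$, group 2 has average cost $g(1/2+\theta)>3/8$. The left agents of group 1 contribute at most $f/(1-\delta)\le1/3$ to their group's average. Put the other agents of group 1 at the common point beyond $v$ that makes the two averages equal. The distortion is then at least
$$1+\frac{1-f}{g(1/2+\theta)}\ge1+\frac{g+2\delta}{g(1/2+\theta)}.$$
This also exceeds $3+\delta$ for small $\theta$. ∎

### Proof of the lower bound in Theorem 7

We represent what a group can certify about a coalition by a convex curve. We show that a level of bandwidth $r$ multiplies the area below this curve by at most $(r/(r+1))^2$, up to a vanishing error.

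A *convex path* is a finite sequence of points in $[0,1]^2$, joined by segments, that starts on the vertical axis and ends on the horizontal axis. It moves weakly right and down, and its edges have non-increasing steepness. Let edge $e$ have width $\alpha_e$ and height $\beta_e$, and let $X(\sigma)$ be the total width of the edges with $\beta_e>\sigma\alpha_e$. Summing trapezoids shows that the area below the path is
$$\mathcal A=\frac12\sum_{e,e'}\min\{\alpha_e\beta_{e'},\alpha_{e'}\beta_e\}=\frac12\int_0^\infty X(\sigma)^2\,d\sigma.\tag{5}$$

**Lemma 8.** *Let $t\le r$ and $x_0=0$.*

*(a) If $(x_1,y_1),\dots,(x_t,y_t)$ lie in this order on a convex path of area $\mathcal A$, then $\sum_{i=1}^t(x_i-x_{i-1})y_i\le\frac r{r+1}\mathcal A$.*

*(b) If $(x_0,y_0),\dots,(x_t,y_t)\in[0,1]^2$ move weakly right and down and $y_t=0$, then some subsequence is a convex path of area at most $\frac r{r+1}\sum_{i=1}^t(x_i-x_{i-1})y_{i-1}$.*

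*Proof.* In each part, let $Z$ denote the sum.

(a) Discard the points whose terms vanish. For $x>0$ the path is the graph of a convex function $\varphi$, which we extend by zero. Choose supporting lines at the $x_i$ with slopes $-\sigma_i$, where $\sigma_1\ge\dots\ge\sigma_t>0$. Put $x_{t+1}=\infty$ and $y_{t+1}=0$, and define
$$E_i=\int_{x_i}^{x_{i+1}}(\varphi-y_{i+1})\qquad(0\le i\le t).$$
Then $\mathcal A=Z+\sum_iE_i$. The triangles below the supporting lines give
$$E_{i-1}\ge\frac{\sigma_i(x_i-x_{i-1})^2}2,\qquad E_j\ge\frac{(y_j-y_{j+1})^2}{2\sigma_j}.$$
For $i\le j$ we have $\sigma_i\ge\sigma_j$, so the AM–GM inequality yields $(x_i-x_{i-1})(y_j-y_{j+1})\le E_{i-1}+E_j$. Sum over $1\le i\le j\le t$. The left sides add up to $Z$, and each $E_i$ occurs $t$ times on the right. Hence $Z\le r(\mathcal A-Z)$.

(b) If $x_t=0$, take the single point $(0,0)$. Otherwise take the lower convex hull, and let $\mathcal A$ be its area. Suppose its edge $e$ spans $t_e$ steps of the sequence. On such a step, the rectangle of height $y_{i-1}$ exceeds the area below the edge by at least $\frac{\beta_e}{2\alpha_e}(x_i-x_{i-1})^2$. Two applications of the Cauchy–Schwarz inequality, followed by (5), give
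$$Z-\mathcal A\ge\sum_e\frac{\alpha_e\beta_e}{2t_e}\ge\frac1{2r}\Bigl(\sum_e\sqrt{\alpha_e\beta_e}\Bigr)^2\ge\frac{\mathcal A}r.$$
This proves the lemma. ∎

Now let $q=1$, and consider a strategyproof mechanism with the given bandwidths and distortion $1+2\lambda$. Take the hierarchy in which every internal node has $K$ children, and let $\mathcal F$ be given by Lemma 5. Equivalence of subsets of $N_d$ is defined at every node $d$, as in Section 2.2.

Say that $U\subseteq N_d$ *supports* a point $(x,y)$ if there are sets $U',U''$ equivalent to $U$ with
$$\Phi_d(U')\le x,\qquad\Phi_d(N_d\setminus U'')\le y.$$
A convex path is *realized at $d$* if its successive vertices are supported by the members of a weakly increasing chain of sets. At a leaf, the path from $(0,1)$ to $(1,0)$ is realized, and its area is $1/2$.

*Merging.* Suppose a path is realized at each child of $d$. Start every child at its first vertex. Repeatedly advance one child along a steepest available edge. The means of the current vertices form a convex path whose edges have width and height at most $1/K$.

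The unions of the current sets realize this path at $d$, because replacing the children's sets by equivalent sets, one child at a time, preserves equivalence at $d$. Its function $X$ is the mean of the children's functions. By (5) and convexity of the square, its area is at most the mean of their areas. This last inequality is a planar consequence of the reversed Brunn–Minkowski inequality for coconvex bodies [19].

*Compressing.* Let $d$ be a group of bandwidth $r$, and let its merged path have area $\mathcal A$. By Lemma 5, the chain splits into runs $0,\dots,t$ of equivalent sets, with $t\le r$. Let $x_i$ be the first coordinate of the first vertex of run $i$. Let $y_i$ be the second coordinate of its last vertex. Every set in the run supports $(x_i,y_i)$, and $x_0=y_t=0$.

For $i\ge1$, the first vertex of run $i$ has height at least $y_{i-1}-1/K$. Lemma 8(a) therefore gives
$$\sum_{i=1}^t(x_i-x_{i-1})y_{i-1}\le\frac r{r+1}\mathcal A+\frac1K.$$
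By Lemma 8(b), a path of area at most $(\frac r{r+1})^2\mathcal A+\frac1K$ is realized at $d$.

*The root.* Merge and compress on levels $1,\dots,h$, and then merge at the root. With $P=\prod_\ell r_\ell/(r_\ell+1)$, we obtain a realized path of area at most $P^2/2+h/K$.

At the root, equivalent sets either both belong to $\mathcal F$ or both do not. By balance, $\Phi(S)\ge1/(1+\lambda)$ for $S\in\mathcal F$, and $\Phi(\bar S)\ge1/(1+\lambda)$ otherwise. So every vertex of the path has a coordinate that is at least $1/(1+\lambda)$.

The path meets the diagonal at some point $(z,z)$. Its edges have width and height at most $1/K$, so $z\ge1/(1+\lambda)-1/K$. Lemma 8(a) with $r=1$ gives
$$z^2\le\frac{P^2}4+\frac h{2K}.$$
Letting $K\to\infty$ yields $1/(1+\lambda)\le P/2$. Thus the distortion $1+2\lambda$ is at least $4/P-1$. ∎
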